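# Limits of Noise Ceiling Extrapolation across Subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

When every subject sees a stimulus only once, the noise ceiling of a brain score is often estimated by leave-one-out prediction (LOOP). One subject is predicted from pools of other subjects, and the curve of performance against pool size is extrapolated. The exponential law used for this purpose is known to be inadequate, but it has remained open what should replace it. Here, we prove that for heterogeneous subjects no law can replace it, and we determine how accurately the curve can be extrapolated. For every $n$, there are two populations whose LOOP curves are identical up to $n$ subjects and differ at $2n$ subjects by an amount that does not shrink with $n$. If the signal-to-noise ratio is bounded by $s\ge1$, the minimax error of extrapolating the exact curve from $n$ to $N$ subjects is, up to constant factors,
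$$\exp\Big(-\Theta\Big(\min\Big\{\tfrac{N}{s(N-n)},\ \sqrt{\tfrac Ns}\Big\}\Big)\Big).$$
The reason is that LOOP curves have Gevrey regularity of order two and no better. The extremal populations come from quantum algorithms for group testing. The missing information is nevertheless present in the recordings: chained regressions among the same subjects determine LOOP for all $N\ll n^2$, and no method reaches $N\gg n^2$.

## 1 Introduction

A brain score tells us how much a model has left to explain only when it is compared with a noise ceiling. In many experiments with stories or movies, the only repetitions of the stimulus come from different subjects, who mix the underlying neural signals in different ways. For this situation, Schrimpf et al. (2021) introduced leave-one-out prediction. They regress a held-out subject on pools of increasing size $N$, fit the law $v_0(1-e^{-N/\tau_0})$, and report the asymptote. The procedure is now common in studies of language.

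Maier et al. (2026) compared the estimators in use. Among those for single trials, they found that only LOOP can converge to the true ceiling when subjects are heterogeneous. They also argued that the exponential law saturates too quickly, and they left a full theory of LOOP open. This makes the extrapolation step decisive. A study observes only the beginning of the LOOP curve, so we need to know which curves can occur and what their beginning says about the rest.

Related extrapolation problems suggest that the beginning should say a great deal. Parametric laws are routinely fitted to learning curves (Viering and Loog, 2023). Species accumulation curves can be extrapolated from $n$ samples to $2n$ (Good and Toulmin, 1956), and even to order $n\log n$ (Orlitsky et al., 2016). The closest negative result we know concerns the bias of ridge regression as a function of the penalty (*How Much Is Left to Learn?*, arXiv:2612.50236). There, two curves that agree within $\varepsilon$ can later differ by a power of $\varepsilon$. Those curves are analytic, so the ambiguity disappears as the measurements improve. In homogenization theory, Duerinckx and Gloria (2022) proved an upper bound of Gevrey order two for a related quantity, the effective conductivity of a Poisson medium as a function of its intensity.

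In this work, we solve the extrapolation problem for LOOP in the limit of long recordings. We identify the exact regularity of LOOP curves (Theorem 1). We then find the minimax error of extrapolating them (Theorem 2). At a fixed ratio $N/n$, this error stays bounded away from zero even with exact measurements and arbitrarily many subjects. Finally, we show that other statistics of the same recordings reach quadratically further, and that this is optimal (Theorem 3).

Our lower bounds adapt the vectors that Belovs (2015) and Ambainis et al. (2016) designed for quantum group testing. Those vectors solve a threshold problem approximately. Our main technical step turns them into curves that agree exactly, at a signal-to-noise ratio that does not grow with $n$. No quantum computation is needed to follow the proofs.

## 2 Background

We use the generative model of Maier et al. (2026). The $m$ recording units of subject $\ell$ follow
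$$v^{(\ell)}_t=W_\ell\,\phi_t+\eta^{(\ell)}_t .$$
The $K$ latent signals in $\phi$ are shared, and the mixing weights $W_\ell\in\mathbb R^{m\times K}$ depend on the subject. The noise has covariance $\Psi_\ell\succ0$ across units and is independent across subjects.

**Long recordings.** We work in the limit of infinitely many time points, where regression has no generalization error. Each centered time series is then a vector in a Hilbert space whose inner product is the covariance over time. The latent signals are orthonormal. The noise of a subject is orthogonal to the latent signals and to the noise of other subjects.

**Leave-one-out prediction.** Let $y$ be the first unit of a held-out subject $0$, scaled to unit variance, and let $w\in\mathbb R^K$ be its weights. Its single-trial noise ceiling is $|w|$. LOOP with a pool of $N$ subjects equals $|\Pi y|$, where $\Pi$ projects onto the span of all units of subjects $1,\dots,N$. The Woodbury identity gives
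$$|\Pi y|^2=|w|^2-\big\langle w,(I+A_1+\dots+A_N)^{-1}w\big\rangle,\qquad A_\ell:=W_\ell^\top\Psi_\ell^{-1}W_\ell. \tag{1}$$
We call $A_\ell$ the information matrix of subject $\ell$.

**Gevrey regularity.** A function has Gevrey order $\sigma$ if its $k$-th derivative is bounded by $C^{k+1}k^{\sigma k}$ for all $k\ge1$. Order one means analytic. For every $\sigma>1$, there are nonzero functions of order $\sigma$ with compact support (Hörmander, 1983, Sec. 1.3).

## 3 Results

### 3.1 Populations of Subjects

A *population* $P$ is a distribution of $(W,\Psi)$ from which subjects are drawn independently. Its *LOOP curve* is the mean explained variance
$$L_P(N):=\mathbb E\,|\Pi y|^2,\qquad L_P(0)=0 .$$
We write $\mathcal P_s$ for the populations, with any finite $m$ and $K$, in which $WW^\top\preceq s\Psi$ almost surely. This means that no linear combination of the units of one subject has a signal-to-noise ratio above $s$. It is equivalent to $A\preceq sI$, and it implies
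$$0\le L_P(N)\le\mathbb E|w|^2\le\rho:=\frac s{1+s}.$$

The noise ceiling itself can be hidden for a simple reason: a signal expressed by only one of the recorded subjects looks like noise. We therefore study the more modest task of predicting $L_P(N)$ at a finite $N$. Any law that describes the curve must at least accomplish this task.

**Notation.** We write $\nabla L(N)=L(N)-L(N-1)$, and $\mathsf T_k$ for the Chebyshev polynomial of degree $k$. The positive constants $c,C,C_0,C_1$ are absolute, and $C_s$ depends only on $s$. The values of $c$, $C$ and $C_s$ may change between statements. All proofs are in Appendix A.

### 3.2 Shape of the LOOP Curve

**Theorem 1 (exact regularity).** Let $s>0$.

(a) **(upper bound)** For every $P\in\mathcal P_s$ and $1\le k\le N$,
$$|\nabla^kL_P(N)|\le\frac{3\,\big(3(1+sk)\big)^k}{\binom Nk}\le3\left(\frac{3(1+s)k^2}{N}\right)^k .$$

(b) **(converse)** Let $\varphi(x)=\int e^{\mathrm i\xi x}\mu(d\xi)$ be real, where the complex measure $\mu$ satisfies $\int e^{C_s(1+\sqrt{|\xi|})}\,|\mu|(d\xi)\le1$. For every $n$, there are $P_0,P_1\in\mathcal P_s$ with
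$$L_{P_1}(N)-L_{P_0}(N)=\varphi(N/n)-\varphi(0)\qquad\text{for all }N\le n .$$

Part (a) is a bound of Gevrey order two that does not depend on the number of units or latent signals. Part (b) applies to a small multiple of every compactly supported function of Gevrey order $\sigma<2$, since the Fourier transform of such a function decays exponentially in $|\xi|^{1/\sigma}$. Letting $n\to\infty$ shows that the order two in (a) cannot be lowered. In particular, the difference of two LOOP curves can vanish on one range of pool sizes and form a bump on the next.

### 3.3 Extrapolation from the Curve

An extrapolation rule is any function $\widehat L$ of the exact values $L_P(1),\dots,L_P(n)$. This covers exponential fits, power laws and all nonparametric methods. The minimax error is
$$\mathcal E_{\rm curve}(n,N):=\inf_{\widehat L}\ \sup_{P\in\mathcal P_s}\big|\widehat L\big(L_P(1),\dots,L_P(n)\big)-L_P(N)\big| .$$
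The constant rule $\widehat L=\rho/2$ has error at most $\rho/2$.

**Theorem 2 (extrapolation from the curve).** Let $1\le n<N$ and
$$\kappa:=\min\Big\{\frac N{s(N-n)},\ \sqrt{\frac Ns}\Big\}.$$

(a) **(indistinguishable populations)** For every $s>0$, there are $P_0,P_1\in\mathcal P_s$, with noise independent across units, whose LOOP curves are equal at $1,\dots,n$ and satisfy
$$|L_{P_1}(N)-L_{P_0}(N)|\ \ge\ \rho\,\max\Big\{c\,e^{-C\kappa},\ 1-C_s\sqrt{n/N}\Big\}.$$

(b) **(minimax error)** For $s\ge1$,
$$c\,e^{-C\kappa}\le\mathcal E_{\rm curve}(n,N)\le9\,e^{-\kappa/40}.$$
For $\kappa\ge40$, the upper bound is attained by the polynomial that interpolates the last $\lfloor\kappa/40\rfloor$ observed values.

Thus, for fixed $s\ge1$, the error tends to zero if and only if $N/n\to1$. At $N=(1+\varepsilon)n$, it levels off at $\exp(-\Theta(1/(s\varepsilon)))$, up to constant factors, however large $n$ is. When $N/n\to\infty$, no rule has an asymptotically smaller worst-case error than the constant $\rho/2$.

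**Role of heterogeneity.** Suppose that the information matrices commute, as they do when all subjects have the same weights and noise covariance. Writing $(I+Z)^{-1}=\int_0^\infty e^{-\tau}e^{-\tau Z}d\tau$ in (1) gives
$$L_P(N)=\int_0^1(1-x^N)\,\nu(dx)$$
for a positive measure $\nu$ of mass at most $\rho$. The curve is then a mixture of exponential laws. On $[-1,1]$, the monomial $x^N$ is within $2e^{-n^2/(2N)}$ of a polynomial of degree $n$ (Newman and Rivlin, 1976). Such curves can therefore be extrapolated to all $N\ll n^2$. Theorem 2 is caused by subjects who express the latent signals along different axes.

### 3.4 Extrapolation from the Recordings

The values $L_P(1),\dots,L_P(n)$ are expectations of particular statistics of subjects $0,\dots,n$. We now consider other statistics of the same subjects. Let $\mathcal E_{\rm rec}(n,N)$ be the minimax error over $\mathcal P_s$ for rules that are given the exact distribution of the joint covariance matrix of these subjects.

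**Chained regressions.** Let $\Pi_\ell$ project onto the units of subject $\ell$ alone. For $r\le n$, draw $\ell_1,\dots,\ell_r$ independently and uniformly from $\{1,\dots,N\}$, and rename the distinct values $1,2,\dots$ in order of appearance. Let $\widehat m_r$ be the average over this draw of
$$\langle y,\Pi_{\ell_r}\cdots\Pi_{\ell_1}y\rangle .$$
In words, we regress the target on one subject, regress the fitted values on the next subject, and continue along the chain. At most $n$ pool subjects are involved. With $a=1/((1+s)N)$, we define
$$\widehat L^{\rm chain}:=\sum_{r=1}^np_r\,\widehat m_r,\qquad p(x)=\sum_{r=1}^np_rx^r:=1-\frac{\mathsf T_n\big(\frac{1+a-2x}{1-a}\big)}{\mathsf T_n\big(\frac{1+a}{1-a}\big)} . \tag{2}$$
The idea of estimating explained variance by a polynomial combination of unbiased moments comes from Kong and Valiant (2018), who applied it to samples with a fixed set of predictors.

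**Theorem 3 (extrapolation from the recordings).** Let $s>0$ and $1\le n<N$. For every $P\in\mathcal P_s$,
$$\big|\mathbb E\,\widehat L^{\rm chain}-L_P(N)\big|\le\frac{\rho}{\cosh\big(2n/\sqrt{(1+s)N}\big)},$$
so $\mathcal E_{\rm rec}(n,N)$ obeys the same bound. Conversely,
$$\mathcal E_{\rm rec}(n,N)\ge\frac\rho2\Big(1-C_s\frac n{\sqrt N}\Big).$$

The coefficients in (2) are large, so the estimator is sensitive to which subjects were sampled. A version that chains blocks of subjects trades bias against variance.

**Proposition 1 (finite samples).** Suppose that subjects $0,\dots,n$ are recorded in $M\ge55$ regions. Each region has its own population in $\mathcal P_s$, and the pairs $(W,\Psi)$ are independent across regions. For $N>n$, the average over regions of the within-region LOOP curves at $N$ can be estimated with mean absolute error at most
$$\frac{C(1+s)N}{n\min\{n,\log M\}} .$$

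At any fixed ratio $N/n$, this error vanishes as $n$ and $M$ grow. The error of curve fitting does not, because all regions may share one of the two populations of Theorem 2.

## 4 Discussion

We asked which law should be used to extrapolate LOOP. For general heterogeneous populations, no function of the observed curve is uniformly consistent at any fixed ratio $N/n>1$. Even a perfect fit to the observed values does not validate a law, since a second population can produce the same values and continue differently. A fitted asymptote is therefore an assumption about how subjects differ, and should be reported as such.

Much of the information is lost when the recordings are reduced to the curve. Table 1 summarizes what each kind of information supports.

**Table 1.** Pool sizes $N$ to which LOOP can be extrapolated, for fixed $s\ge1$.

| Available information | Error tends to zero | Error tends to $\rho/2$ | Method |
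|---|---|---|---|
| LOOP curve up to $n$ | $N/n\to1$ | $N/n\to\infty$ | Local polynomial |
| Distribution of the covariances of $n+1$ subjects | $N/n^2\to0$ | $N/n^2\to\infty$ | Chained regressions |

The last term of (1) is also the posterior variance of a linear functional in Gaussian linear regression with $N$ independent vector-valued observations. The proofs of Theorems 1 and 2 work directly with this quantity. They therefore give the same limits for extrapolating these Bayesian learning curves.

**Limitations.** Our results concern long recordings and do not describe the generalization error at a finite number of time points. The lower bounds are worst-case statements whose populations have very many units and latent signals, and we have not optimized the constants. We do not claim that real brains are extremal. How far the curve can be extrapolated when the number of units is bounded remains open. We average squared correlations, and Remark 1 explains why the counterexamples do not depend on this choice. Finally, we have not evaluated chained regressions on brain data.

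## A Mathematical derivations

### A.1 Resolvent curves

We fix $s>0$ throughout.

**Definition 1 (resolvent curves).** A *resolvent curve* is a sequence
$$f(N)=\mathbb E\big\langle w,(I+A_1+\dots+A_N)^{-1}w\big\rangle,\qquad N\ge0,$$
where $w$ is a fixed vector with $|w|\le1$ in a finite-dimensional Euclidean space, and the $A_\ell$ are i.i.d. with $0\preceq A_\ell\preceq sI$. Let $\mathcal B$ be the closed convex hull, under pointwise convergence, of the resolvent curves and their negatives. It is a compact symmetric set of sequences with values in $[-1,1]$.

**Lemma 1 (shifts and realization).** Let $f\in\mathcal B$.

(a) **(shifts)** For every integer $i\ge0$, the sequence $f(\cdot+i)$ belongs to $\mathcal B$.

(b) **(realization)** For every $N$ and $0\le\gamma<1$, there are $P_0,P_1\in\mathcal P_s$ with diagonal noise covariances such that
$$L_{P_1}(j)-L_{P_0}(j)=\gamma\rho\,\big(f(0)-f(j)\big)\qquad\text{for all }j\le N .$$

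*Proof.* For (a), it suffices to consider a resolvent curve. Condition on $G=I+A_1+\dots+A_i\succeq I$. Replacing $w$ by $G^{-1/2}w$ and each remaining $A_\ell$ by $G^{-1/2}A_\ell G^{-1/2}$ shows that $f(\cdot+i)$ is an average of resolvent curves.

We prove (b) in three steps.

(1) **One resolvent curve.** Let $f$ be given by $w\in\mathbb R^K$ and a random matrix $A$. We use the latent space $\mathbb R^K\otimes\mathbb R^J$. A subject independently draws $A$, a uniformly random standard basis vector $e$ of $\mathbb R^J$, and a Haar-distributed orthogonal matrix $O$ of size $KJ$.

The first unit has weights $\sqrt\rho\,w\otimes e$ and noise variance $1-\rho|w|^2$. The other units have weight matrix $O\,\big(A\otimes(I-ee^\top)\big)^{1/2}$ and noise variance one. All noise terms are independent. The information matrix is
$$A\otimes(I-ee^\top)+\frac{\rho}{1-\rho|w|^2}\,ww^\top\otimes ee^\top\preceq sI .$$
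With probability at least $1-N/J$, none of the first $N$ pool subjects has the same $e$ as the target. On this event, the pool acts on the target's copy of $\mathbb R^K$ through the matrices $A_\ell$. By (1), the LOOP curve converges pointwise to $\rho(f(0)-f)$ as $J\to\infty$.

(2) **Convexity.** Given two populations, form a new subject by concatenating the units of one independent subject from each, with orthogonal latent signals. List the units from the first population first with probability $\alpha$, and those from the second first otherwise. The new population is in $\mathcal P_s$, and its LOOP curve is the convex combination of the two curves with weights $\alpha$ and $1-\alpha$. Diagonal noise is preserved.

(3) **Exact equality.** Let $\mathcal D\subset\mathbb R^N$ be the set of differences of LOOP curves of populations in $\mathcal P_s$ with diagonal noise, restricted to $1,\dots,N$. It is symmetric, and it is convex by step (2). The zero sequence is a LOOP curve. By step (1), the closure $\overline{\mathcal D}$ therefore contains $\rho(f(0)-f)$ for every $f\in\mathcal B$. A symmetric convex subset of $\mathbb R^N$ has $0$ in its relative interior, so $\gamma\overline{\mathcal D}\subseteq\mathcal D$. ∎

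**Remark 1 (other summaries of LOOP).** By taking direct sums, a finite nonnegative combination of resolvent curves with total weight at most one is again a resolvent curve. On a finite range, each $f\in\mathcal B$ is thus arbitrarily close to a difference of two resolvent curves. Replace each of them by a direct sum of many independent copies, with $w$ rescaled. This preserves the mean and makes the variance arbitrarily small. Step (1) then gives two populations whose individual LOOP values are arbitrarily close in probability to constants. If exact agreement is relaxed to agreement within any prescribed precision, the examples of Theorem 2(a) therefore also apply to medians and to unsquared correlations.

### A.2 Upper bounds for the curve

*Proof of Theorem 1(a).* Fix $w$ and $A_1,\dots,A_N$. Let $X_1,\dots,X_N\in\{0,1\}$ be independent with $\mathbb P(X_\ell=0)=q$, and define the polynomial
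$$g(q):=\mathbb E_X\Big\langle w,\Big(I+\sum_\ell X_\ell A_\ell\Big)^{-1}w\Big\rangle .$$
Averaging over subjects and using (1) gives
$$\mathbb E\,g(q)=\mathbb E|w|^2-\big((1-q\nabla)^NL_P\big)(N).$$
For $k\ge1$, the coefficient of $q^k$ is $\pm\binom Nk\nabla^kL_P(N)$. It suffices to bound the coefficient of $q^k$ in $g$ by $3(3(1+sk))^k$.

(1) **Operator representation.** We represent the $X_\ell$ by commuting projections, as in the augmented space method of Mookerjee (1973). On $\mathbb C^K\otimes(\mathbb C^2)^{\otimes N}$, set $\Omega=w\otimes e_0^{\otimes N}$ and
$$H(z):=(1+z^2)I+\sum_\ell A_\ell\otimes\big[(e_0+ze_1)(e_0+ze_1)^\top\big]_\ell ,$$
where $[\cdot]_\ell$ acts on the $\ell$-th copy of $\mathbb C^2$. For real $z$, the bracket divided by $1+z^2$ is a projection with expectation $1/(1+z^2)$ in the vector $e_0$. Hence
$$g(q)=(1+z^2)\langle\Omega,H(z)^{-1}\Omega\rangle,\qquad z^2=\frac q{1-q}.$$

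(2) **Truncation.** Call the number of factors $e_1$ in a basis tensor its level. Let $H_k(z)$ be the compression of $H(z)$ to levels at most $k$. The terms of $H(z)$ of degrees zero and two preserve the level, and the linear term changes it by one.

Expand the inverse in a Neumann series around $z=0$. A path that starts and ends at level $0$ uses an even number of linear terms. It needs at least $2k+2$ of them to visit level $k+1$. Therefore
$$g_k(q):=(1+z^2)\langle\Omega,H_k(z)^{-1}\Omega\rangle$$
is a function of $z^2$, and it has the same Taylor coefficients as $g$ up to $q^k$.

(3) **Coercivity.** For $\psi$ supported on levels at most $k$, define
$$U:=\big((A_\ell^{1/2}\otimes[e_0^\top]_\ell)\psi\big)_{\ell\le N},\qquad V:=\big((A_\ell^{1/2}\otimes[e_1^\top]_\ell)\psi\big)_{\ell\le N}.$$
Then $|V|^2\le sk|\psi|^2$. For complex $z$,
$$\operatorname{Re}\langle\psi,H(z)\psi\rangle=\operatorname{Re}(1+z^2)|\psi|^2+|U+(\operatorname{Re}z)V|^2-(\operatorname{Im}z)^2|V|^2\ge\big(1-|z|^2(1+sk)\big)|\psi|^2 .$$
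If $|q|\le1/(3(1+sk))$, then $|z|^2\le1/(2(1+sk))$, so $\|H_k(z)^{-1}\|\le2$. Thus $g_k$ is holomorphic on this disc and bounded by $3$. Cauchy's estimate proves the first inequality of the theorem. The second follows from $\binom Nk\ge(N/k)^k$. ∎

*Proof of the upper bound in Theorem 2(b).* The bound is trivial for $\kappa<40$. Otherwise, let $k=\lfloor\kappa/40\rfloor\ge1$ and $h=N-n$. Then $skh\le N/40$ and $sk^2\le N/1600$. Since $s\ge1$, we have $n\ge N/2$ and $h+k\le n$.

Repeated summation gives Newton's formula with remainder,
$$L_P(N)=\sum_{j<k}\binom{h+j-1}j\nabla^jL_P(n)+\sum_{i=1}^h\binom{h-i+k-1}{k-1}\nabla^kL_P(n+i).$$
The first sum is the value of the interpolating polynomial. The coefficients in the second sum add up to $\binom{h+k-1}k$. By Theorem 1(a), the error is at most
$$3\big(3(1+sk)\big)^k\frac{\binom{h+k-1}k}{\binom{n+1}k}\le3\left(\frac{12\,sk(h+k)}N\right)^k\le3e^{-k}\le9e^{-\kappa/40}.\qquad∎$$

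### A.3 Populations with a threshold

The next lemma builds matrices whose sum changes its behavior when the number of terms passes $j$, over a window of width about $d$. The vectors $u_x$ and $v_x$ in the proof are adapted from Belovs (2015) and Ambainis et al. (2016).

**Lemma 2 (threshold).** Let $0\le j\le n\le D$ be integers and let $d>0$ be real. There are a vector $w$ with $|w|\le1$ and matrices $0\preceq B_1,\dots,B_D\preceq I$ with the following properties. For $x\subseteq\{1,\dots,D\}$ and $Z_x:=\sum_{\ell\in x}B_\ell$, the quantity $F_z(N):=\langle w,e^{-zZ_x}w\rangle$ depends on $x$ only through $N=|x|$. For $\operatorname{Re}z>0$, it satisfies $|F_z(N)|\le1$ and
$$|F_z(N)-1|\le4\sqrt{\frac d{j+1-N}}\quad\text{if }N\le j,\qquad|F_z(N)|\le\frac{2n}{d\operatorname{Re}z}\sqrt{\frac d{N-j}}\quad\text{if }j<N\le n .$$

*Proof.* We use the bound
$$\beta_r:=\int_0^1(1-p)^rp^{-1/2}dp\le\frac2{\sqrt{r+1}},$$
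which follows from $\beta_0=2$ and $\beta_r/\beta_{r-1}=2r/(2r+1)\le\sqrt{r/(r+1)}$.

(1) **Construction.** Draw $p$ uniformly from $(0,1)$, and let $S$ contain each element of $\{1,\dots,D\}$ independently with probability $p$. We work in $\mathbb R\oplus L^2$, where $L^2$ consists of the square-integrable functions of $(p,S)$. Define $\alpha(p)>0$ by $\alpha(p)^2=\sqrt d\,(1-p)^jp^{-1/2}$. For $|x|\le j$, set
$$u_x:=\big(1,\ \alpha(p)(1-p)^{-|x|}\,\mathbf 1[S\cap x=\emptyset]\big),\qquad\text{so that}\qquad|u_x|^2=1+\sqrt d\,\beta_{j-|x|}.$$
Let $\mathcal H$ be the span of these finitely many vectors, and let $w$ be the projection of $(1,0)$ onto $\mathcal H$. Thus $\langle w,u_x\rangle=1$ whenever $|x|\le j$. Let $B_\ell$ be the compression to $\mathcal H$ of the projection $(t,g)\mapsto(0,\mathbf 1[\ell\in S]\,g)$.

Permutations of the labels act by isometries that preserve $\mathcal H$ and $w$. The spectral measure $\nu$ of $Z_x$ at $w$ therefore depends only on $N=|x|$. It is supported on $[0,\infty)$, has mass at most one, and satisfies $F_z(N)=\int e^{-z\lambda}\nu(d\lambda)$.

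(2) **Below the threshold.** If $N\le j$, then $Z_xu_x=0$. Hence
$$\nu(\{0\})\ge\frac{\langle w,u_x\rangle^2}{|u_x|^2}\ge1-\sqrt d\,\beta_{j-N}.$$
The first bound follows from $|F_z(N)-1|\le2(1-\nu(\{0\}))$.

(3) **Above the threshold.** If $N>j$, set
$$v_x:=\Big(0,\ \frac{\mathbf 1[\,|S\cap x|=1\,]}{p\,\alpha(p)}\Big),\qquad\text{so that}\qquad|v_x|^2=\frac N{\sqrt d}\,\beta_{N-j-1}.$$
For $|x'|\le j$, we have $r:=|x\setminus x'|\ge1$. Given $p$, the probability that $S$ avoids $x'$ and meets $x$ exactly once is $(1-p)^{|x'|}\,rp(1-p)^{r-1}$. Consequently,
$$\langle v_x,u_{x'}\rangle=\int_0^1r(1-p)^{r-1}dp=1=\langle w,u_{x'}\rangle .$$
For $u=(t,g)\in\mathcal H$, we have $\langle u,Z_xu\rangle=\mathbb E\big[|S\cap x|\,g^2\big]$. Cauchy–Schwarz therefore gives
$$\langle w,u\rangle^2=\langle v_x,u\rangle^2\le|v_x|^2\langle u,Z_xu\rangle .$$
Taking $u=(Z_x+\varepsilon I)^{-1}w$ and letting $\varepsilon\downarrow0$ yields $\int\lambda^{-1}\nu(d\lambda)\le|v_x|^2$. The second bound follows from $|e^{-z\lambda}|\le1/(\lambda\operatorname{Re}z)$. ∎

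A resolvent curve displays this threshold only when the $B_\ell$ are multiplied by a factor of order $n/d$, which may be far larger than $s$. We reach the admissible range by analytic continuation in this factor. The argument is easiest to state for linear functionals of the curve.

**Definition 2 (functionals).** For a finitely supported real sequence $\Lambda=(\Lambda_N)_{N\ge0}$, write $\Lambda(f)=\sum_N\Lambda_Nf(N)$ and
$$\|\Lambda\|_*:=\sup_{f\in\mathcal B}|\Lambda(f)|,\qquad\Xi(\Lambda):=\max_j\Big|\sum_{N\le j}\Lambda_N\Big| .$$

**Lemma 3 (stability).** Let $\Lambda\ne0$ be supported on $\{0,\dots,n\}$, with $n\ge1$ and $\|\Lambda\|_*\le1$. Then
$$\log\Xi(\Lambda)\le C_0\left(1+\sqrt{\frac{n\,\|\Lambda\|_\infty}{s\,\Xi(\Lambda)}}\right).$$

*Proof.* Write $\Xi=\Xi(\Lambda)$, and choose $j\le n$ such that $\Sigma:=\sum_{N\le j}\Lambda_N$ has modulus $\Xi$. Apply Lemma 2 with this $j$, with $D\ge\max\{n,n^2\|\Lambda\|_1\}$, and with
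$$d:=\frac{\Xi}{2^8\cdot8640\,\|\Lambda\|_\infty}.$$
Set $b:=n/d$.

(1) **Summable errors.** Let $Q(x)=10x^3-15x^4+6x^5$, so that $1-Q(x)=(1-x)^3(1+3x+6x^2)$. For $|x|\le1$, we have $|Q(x)|\le31|x|^3$ and $|1-Q(x)|\le10|1-x|^3$. Moreover, $\sum_{r\ge1}\min\{1,(t/r)^{3/2}\}\le3t$ for every $t>0$, by comparison with the integral.

Define $\Phi(z):=\sum_N\Lambda_NQ(F_z(N))$. By Lemma 2, for $\operatorname{Re}z>0$,
$$|\Phi(z)-\Sigma|\le\|\Lambda\|_\infty\sum_{N\le n}\big|Q(F_z(N))-\mathbf 1[N\le j]\big|\le960\,d\,\|\Lambda\|_\infty\Big(1+\frac{b^2}{(\operatorname{Re}z)^2}\Big). \tag{3}$$

(2) **A holomorphic family.** Let $\omega(u)=3e^{-u}(1-e^{-u})^2$, the derivative of $(1-e^{-u})^3$. For $\operatorname{Re}\zeta>0$, define
$$\Theta(\zeta):=\int_0^\infty\zeta\,\omega(\zeta t)\,\Phi(bt/\zeta)\,dt .$$
This function is holomorphic, because $\Phi$ is bounded and holomorphic on the right half-plane. Also $\int_0^\infty\zeta\omega(\zeta t)\,dt=1$.

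For $\operatorname{Re}\zeta\ge1$, we have $|\omega(\zeta t)|\le3e^{-t}|\zeta|^2t^2$ and $\operatorname{Re}(bt/\zeta)\ge bt/|\zeta|^2$. Hence (3) gives
$$|\Theta(\zeta)-\Sigma|\le960\,d\,\|\Lambda\|_\infty\cdot3|\zeta|^3\big(2+|\zeta|^4\big)\le2^{-8}\,\Xi\,|\zeta|^7 .$$
The function $G(\zeta):=\Theta(\zeta)/\zeta^7$ therefore satisfies
$$|G(2)|\ge2^{-8}\,\Xi,\qquad|G(\zeta)|\le2\,\Xi\quad\text{for }\operatorname{Re}\zeta\ge1. \tag{4}$$

(3) **The admissible range.** Let $\zeta\ge\sqrt{5b/s}$ be real and put $a=b/\zeta^2\le s/5$. Then
$$\Theta(\zeta)=\int_0^\infty\big(3e^{-\tau}-6e^{-2\tau}+3e^{-3\tau}\big)\Phi(a\tau)\,d\tau .$$
For $r\in\{3,4,5\}$, let $B_\ell^{(r)}$ be the sum of the $r$ copies of $B_\ell$ acting on the separate factors of $\mathcal H^{\otimes r}$. For $l\in\{1,2,3\}$ and $|x|=N$,
$$\int_0^\infty e^{-l\tau}F_{a\tau}(N)^r\,d\tau=\frac1l\Big\langle w^{\otimes r},\Big(I+\sum_{\ell\in x}\frac alB_\ell^{(r)}\Big)^{-1}w^{\otimes r}\Big\rangle .$$
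Here $0\preceq\frac alB^{(r)}_\ell\preceq sI$. Draw the labels independently and uniformly from $\{1,\dots,D\}$. For $N\le n$, they are distinct except with probability at most $n^2/D$. As a function of $N\le n$, the inner product is thus within $n^2/D$ of a resolvent curve, so $\Lambda$ maps it to a number of modulus at most $2$.

The coefficients of these nine inner products in $\Theta(\zeta)$ have absolute sum $31\cdot(3+3+1)=217$. Hence $|\Theta(\zeta)|\le434$.

(4) **Continuation.** Put $R=2+\sqrt{5b/s}$, and remove the ray $[1+R,\infty)$ from the half-plane $\operatorname{Re}\zeta>1$. On the remaining domain, $\frac2\pi\operatorname{Re}\arcsin\frac{\zeta-1}R$ is a bounded harmonic function. Its boundary values are $0$ on the line $\operatorname{Re}\zeta=1$ and $1$ on the ray. Its value at $\zeta=2$ is some $\theta\ge2/(\pi R)$.

The subharmonic function $\log|G|$ is bounded above. The maximum principle, in the form of the two-constants theorem (Ransford, 1995), gives
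$$|G(2)|\le434^{\theta}\,(2\,\Xi)^{1-\theta}.$$
Combined with (4), this yields $\log\Xi\le\log217+\frac{9\pi\log2}2R$. Substituting the values of $R$, $b$ and $d$ proves the lemma. ∎

### A.4 Curves that agree exactly

Lemma 3 says that a bounded functional with large partial sums must vary quickly. We now apply it at all scales at once. We use iterated averages over shrinking windows, as in the classical construction of Gevrey cutoff functions (Hörmander, 1983, Sec. 1.3).

Fix integers $1\le h\le n$, let $C_1=16e\,C_0^2$, and define
$$d_r:=\Big\lceil\frac{C_1n}{sr^2}\Big\rceil,\qquad r_0:=\Big\lceil2C_0+1+\min\Big\{\frac{C_1n}{sh},\sqrt{\frac{C_1n}s}\Big\}\Big\rceil .$$
For $r\ge r_0$, let $\chi_r$ be the convolution of the uniform distributions on $\{0,\dots,d_l-1\}$ over all $l\ge r$. Only finitely many factors are nontrivial.

If the minimum in $r_0$ is attained by its second term, then $d_l=1$ for all $l\ge r_0$. Otherwise, $\sum_{l\ge r_0}(d_l-1)<C_1n/(s(r_0-1))\le h$. In both cases, $\chi_r$ is supported on $\{0,\dots,h-1\}$.

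For a sequence $g$, write
$$(\chi_r\star g)(N):=\sum_i\chi_r(i)\,g(N+i),\qquad V(g):=|g(2n)|+\sum_{N<2n}|g(N+1)-g(N)| .$$

**Proposition 2 (smoothed sequences).** Let $r\ge r_0$.

(a) If $\Lambda$ is supported on $\{0,\dots,n\}$ and $\|\Lambda\|_*\le1$, then $|\Lambda(\chi_r\star g)|\le e^rV(g)$ for every complex sequence $g$.

(b) If $g$ is real, then $\chi_r\star g$ coincides on $\{0,\dots,n\}$ with an element of $e^rV(g)\,\mathcal B$.

*Proof.* Let $\Lambda^{(r)}=\Lambda*\chi_r$ be the ordinary convolution, and put $\Xi_r=\Xi(\Lambda^{(r)})$. Then $\Lambda^{(r)}(g)=\Lambda(\chi_r\star g)$. The sequence $\Lambda^{(r)}$ is supported on $\{0,\dots,2n\}$, and $\|\Lambda^{(r)}\|_*\le1$ by Lemma 1(a).

Each entry of $\Lambda^{(r)}$ is an average of $d_r$ consecutive entries of $\Lambda^{(r+1)}$, extended by zero to negative indices. Hence
$$\|\Lambda^{(r)}\|_\infty\le2\,\Xi_{r+1}/d_r .$$

Suppose that $\Xi_r\ge e^r$ for some $r\ge r_0$. Since $r\ge2C_0$, Lemma 3 with $2n$ in place of $n$ gives
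$$\|\Lambda^{(r)}\|_\infty\ge\frac{s\,r^2}{8C_0^2n}\,\Xi_r .$$
Together, the two inequalities imply
$$\Xi_{r+1}\ge\frac{s\,r^2d_r}{16C_0^2n}\,\Xi_r\ge e\,\Xi_r\ge e^{r+1}.$$
By induction, $\Xi_l\to\infty$. This is impossible, because the partial sums of $\Lambda^{(l)}$ are averages of those of $\Lambda$. Therefore $\Xi_r<e^r$ for all $r\ge r_0$. Summation by parts gives $|\Lambda^{(r)}(g)|\le\Xi_rV(g)$, which proves (a).

The restriction of $\mathcal B$ to $\{0,\dots,n\}$ is compact, convex and symmetric. Part (b) follows from (a) by the bipolar theorem. ∎

*Proof of Theorem 2(a) and of the lower bound in Theorem 2(b).* We construct one pair of populations for each term of the maximum.

(1) **A step after $n$.** Apply Proposition 2(b) with $N$ in place of $n$, with $h=N-n$ and $r=r_0$, to $g(j)=\mathbf 1[j\ge N]$. Then $V(g)=2$ and $r_0\le C(1+\kappa)$. The sequence $\chi_{r_0}\star g$ vanishes on $\{0,\dots,n\}$ and equals one at $N$.

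Hence some $f\in\mathcal B$ vanishes on $\{0,\dots,n\}$ and has $f(N)=e^{-r_0}/2$. Lemma 1(b) with $\gamma=1/2$ gives two LOOP curves that agree up to $n$ and differ by $\rho e^{-r_0}/4$ at $N$.

(2) **Large ratios.** Apply Proposition 2(b) with $h=n$ and $r=r_0$. Now $\Gamma:=e^{r_0}\le C_s$. Let $\lambda=\min\{s,1\}/\sqrt{nN}$, and consider the resolvent curve $f_1(j)=1/(1+\lambda j)$.

The sequence $g=f_1-f_1(2n)$ has $V(g)\le2n\lambda$. So some $f_2\in2n\lambda\Gamma\,\mathcal B$ equals $\chi_{r_0}\star f_1-f_1(2n)$ on $\{0,\dots,n\}$. By Lemma 1(a),
$$f:=\frac{\chi_{r_0}\star f_1-f_2}{1+2n\lambda\Gamma}\in\mathcal B .$$
This sequence is constant on $\{0,\dots,n\}$, and
$$f(0)-f(N)\ge\frac{1-2n\lambda-(\lambda N)^{-1}-2n\lambda\Gamma}{1+2n\lambda\Gamma}\ge1-C_s\sqrt{n/N}.$$
Lemma 1(b) with $\gamma=1-\sqrt{n/N}$ completes the proof of (a).

(3) **Minimax error.** Every rule returns the same value for the two populations, so its error on one of them is at least half the gap. Since $\rho\ge1/2$ for $s\ge1$, the lower bound in (b) follows. ∎

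*Proof of Theorem 1(b).* Take $h=n$, so that $r_0\le C_s$. For real $\xi$, let
$$g(N)=e^{\mathrm i\xi N/n},\qquad r=\max\big\{r_0,\big\lceil\sqrt{C_1|\xi|/s}\,\big\rceil\big\}.$$
Then $V(g)\le1+2|\xi|$. For $l\ge r$, we have $(d_l-1)|\xi|/n\le(r/l)^2\le1$. Averaging over the $l$-th window therefore multiplies $g$ by a number of modulus at least $\cos\big(\tfrac12(r/l)^2\big)\ge e^{-(r/l)^4}$.

Since $\sum_{l\ge r}(r/l)^4\le2r$, the sequence $\chi_r\star g$ equals $g$ times a number of modulus at least $e^{-2r}$. For every $\Lambda$ as in Proposition 2(a), it follows that
$$|\Lambda(g)|\le(1+2|\xi|)\,e^{3r}\le\frac\rho2\,e^{C_s(1+\sqrt{|\xi|})}$$
for a suitable $C_s$. Integrating against $\mu$ gives $|\Lambda(\varphi(\cdot/n))|\le\rho/2$. By the bipolar theorem, $\varphi(\cdot/n)=-\frac\rho2f$ on $\{0,\dots,n\}$ for some $f\in\mathcal B$. Lemma 1(b) with $\gamma=1/2$ concludes the proof. ∎

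### A.5 Chained regressions

*Proof of Theorem 3.*

(1) **Upper bound.** Consider a full pool of $N$ subjects and let $\bar\Pi=\frac1N\sum_{\ell\le N}\Pi_\ell$. The range of $\bar\Pi$ is that of $\Pi$. Expanding $\bar\Pi^r$ and using exchangeability shows that $\mathbb E\,\widehat m_r=\mathbb E\langle y,\bar\Pi^ry\rangle$.

Let $\Sigma$ be the covariance matrix of all units in the pool. Let $\Delta$ be its block diagonal, with one block per subject. The nonzero eigenvalues of $N\bar\Pi$ are the eigenvalues of $\Delta^{-1/2}\Sigma\Delta^{-1/2}$. Since
$$\Sigma\succeq\operatorname{diag}(\Psi_1,\dots,\Psi_N)\succeq\frac\Delta{1+s},$$
the nonzero eigenvalues of $\bar\Pi$ lie in $[a,1]$, with $a=1/((1+s)N)$.

The polynomial in (2) satisfies $p(0)=0$. On $[a,1]$, it satisfies
$$|1-p|\le\frac1{\mathsf T_n\big(\frac{1+a}{1-a}\big)}=\frac1{\cosh(2n\operatorname{artanh}\sqrt a)}\le\frac1{\cosh(2n\sqrt a)} .$$
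So $\langle y,p(\bar\Pi)y\rangle$ differs from $|\Pi y|^2$ by at most $|\Pi y|^2/\cosh(2n\sqrt a)$. Taking expectations and using $|\Pi y|^2\le\rho$ proves the upper bound.

(2) **Matching moments.** For the converse, we use Chebyshev moment matching, as in Wu and Yang (2019). We may assume $N\ge16n^2$. Let $x_*=1/(n\sqrt N)\le1/4$, and let $x_0,\dots,x_{n+1}$ be the extremal points of $\mathsf T_{n+1}$ rescaled to $[x_*,1]$.

Lagrange interpolation gives numbers $c_i$ such that $q(0)=\sum_ic_iq(x_i)$ for all polynomials $q$ of degree at most $n+1$. They sum to one and alternate in sign. Applying the formula to the rescaled Chebyshev polynomial gives
$$\sum_i|c_i|=\cosh\big(2(n+1)\operatorname{artanh}\sqrt{x_*}\big)=:1+2\delta,\qquad\delta\le Cn/\sqrt N .$$
Write $c_i^\pm$ for the positive and negative parts of $c_i$, and $[x]$ for the unit mass at $x$. The probability measures
$$\pi_0:=\frac{[0]+\sum_ic_i^-[x_i]}{1+\delta},\qquad\pi_1:=\frac{\sum_ic_i^+[x_i]}{1+\delta}$$
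have the same first $n+1$ moments.

(3) **Two populations.** Index the latent signals by $\sigma\in\{0,1\}^D$. A subject draws a uniform label $\ell\in\{1,\dots,D\}$ and takes for $A$ the diagonal matrix with entries $s\,\sigma_\ell$. For $i=0,1$, define the unit vector
$$w^{(i)}_\sigma:=\Big(\int x^{|\sigma|}(1-x)^{D-|\sigma|}\,\pi_i(dx)\Big)^{1/2},$$
where $|\sigma|$ counts the ones in $\sigma$. Let $P_i$ be the population built from $w^{(i)}$ and $A$ in step (1) of the proof of Lemma 1. As $D,J\to\infty$,
$$L_{P_i}(N)\to\rho\Big(1-\int\mathbb E\frac1{1+s\,\mathrm{Bin}(N,x)}\,\pi_i(dx)\Big).$$
For $i=0$, the limit is at most $\rho\delta$. For $i=1$, the bound $\mathbb E(1+\mathrm{Bin}(N,x))^{-1}\le1/(Nx)$ shows that it is at least $\rho(1-\max\{1,1/s\}\,n/\sqrt N)$. For large $D$ and $J$, the gap is therefore at least $\rho(1-C_sn/\sqrt N)$.

(4) **Equal distributions.** Condition on the labels of the $n+1$ subjects. Group the indices $\sigma$ according to their coordinates at these labels. The $n+1$ matrices $A$ are scalar on each group. By moment matching, $w^{(0)}$ and $w^{(1)}$ have the same norm on each group. Some orthogonal matrix $U$ therefore commutes with all these matrices and maps $w^{(0)}$ to $w^{(1)}$.

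Multiplying every weight matrix on the right by $U^\top\otimes I$ leaves all covariances unchanged. It replaces $w^{(0)}$ by $w^{(1)}$, and it replaces each $O$ by $O(U^\top\otimes I)$, which is again Haar distributed. The joint covariance matrix thus has the same distribution under $P_0$ and $P_1$. Every rule errs by at least half the gap on one of them. ∎

*Proof of Proposition 1.* Let $k=\min\{n,\lfloor\frac14\log M\rfloor\}\ge1$, $b=\lfloor n/k\rfloor$ and $J=\lceil N/b\rceil$. Then $J\le4Nk/n$. We first treat a single region.

(1) **Estimator.** Split $kb$ of the observed pool subjects into $k$ blocks of size $b$. For $r\le k$, define $\widehat m_r$ as in Sec. 3.4, with blocks in place of subjects and $J$ in place of $N$. We use the estimator $\sum_{r=1}^kp_r\widehat m_r$, where now
$$p(x)=\sum_{r=1}^kp_rx^r:=1-\frac{1-\mathsf T_{k+1}(1-2x)}{2(k+1)^2x}.$$
On $(0,1]$, we have $0\le1-p(x)\le1/((k+1)^2x)$. The coefficients of $\mathsf T_{k+1}(1-2x)$ alternate in sign, so $\sum_r|p_r|\le\mathsf T_{k+1}(3)/8\le6^k$. Since $|\widehat m_r|\le1$, the estimator is bounded by $6^k$.

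Its mean is $\mathbb E\langle y,p(\bar\Pi)y\rangle$, where $\bar\Pi$ averages the projections onto the $J$ blocks of a pool of $Jb$ subjects.

(2) **Contributions of the blocks.** For this pool, let $Z=\sum_\ell A_\ell$ and $u=(I+Z)^{-1}w$. Then $\Pi y=\sum_\ell y_\ell$, with $y_\ell=(\Psi_\ell^{-1}W_\ell u)^\top v^{(\ell)}$. Moreover,
$$\sum_\ell|y_\ell|^2=\sum_\ell\langle u,(A_\ell^2+A_\ell)u\rangle\le(1+s)\langle u,Zu\rangle\le1+s .$$
Let $Y_j$ be the sum of the $y_\ell$ in block $j$. By exchangeability,
$$\mathbb E\sum_j|Y_j|^2=Jb\,\big(\mathbb E|y_1|^2+(b-1)\,\mathbb E\langle y_1,y_2\rangle\big).$$
This is a convex combination of $\mathbb E\sum_\ell|y_\ell|^2$ and $\mathbb E|\Pi y|^2$, so it is at most $1+s$.

(3) **Bias.** For every vector $z$, Cauchy–Schwarz gives
$$\langle z,\Pi y\rangle^2\le J\,\langle z,\bar\Pi z\rangle\sum_j|Y_j|^2 .$$
As in step (3) of the proof of Lemma 2, the spectral measure $\nu$ of $\bar\Pi$ at $\Pi y$ satisfies $\int x^{-1}\nu(dx)\le J\sum_j|Y_j|^2$. Hence
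$$0\le L_P(Jb)-\mathbb E\langle y,p(\bar\Pi)y\rangle\le\frac{(1+s)J}{(k+1)^2}\le\frac{4(1+s)N}{nk}.$$
By Theorem 1(a) for first differences, $|L_P(Jb)-L_P(N)|\le9(1+s)b/N\le9(1+s)/k$.

(4) **Averaging over regions.** The average of the $M$ independent estimators has standard deviation at most $6^k/\sqrt M\le M^{-1/20}\le20/\log M$. Adding the bias from step (3) proves the proposition. ∎
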